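# One Stay at a Time: A Short Proof for Committed Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhard, Vernade and Muehlebach (2026) showed that Committed Q-learning converges almost surely, and that its limit gives an optimal reactive policy in rewire-robust environments. We give a short, self-contained proof of their theorem. Convergence follows by comparing each Q-value with two scalar running averages. Optimality follows from a telescoping sum, because the temporal-difference errors of the limit cancel, on average, over each stay in a feature. The proof needs no ODE, no stochastic approximation theorem and no disaggregation matrices, and it allows more general step sizes. We also make explicit the conventions on which the implication from $q_\star$-realizability rests, and show that it fails without them.

## 1 Introduction

Q-learning was designed for agents that observe the state of their environment. An agent that sees only a feature of the state must share one table entry among states of different value, so its greedy policy may be poor even when the table converges. Eberhard, Vernade and Muehlebach (2026), henceforth EVM, proposed a small change: hold the chosen option until the feature changes. They proved that the resulting algorithm finds an optimal reactive policy whenever optimality is insensitive to the way features are entered.

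Their proof has two substantial parts. For convergence, it combines the ODE theorem of Liu et al. (2025) for Markovian noise with a stability theorem of Borkar and Soumyanath (1997). For optimality, it builds an aggregate Markov decision process (MDP) from matrix inverses, computes its value functions, and identifies its kernel with one obtained from a stationary distribution.

EVM's corridor example suggests a shorter route. An agent walking right through the corridor sees one feature for $k$ steps. It collects $-1$ on each of the first $k-1$ steps and $k$ on the last. If the feature is given the value $v$, the temporal-difference (TD) errors are $-1,\dots,-1,k-v$. No choice of $v$ removes these errors. Their *sum*, however, vanishes at $v=1$, the entrance value singled out by EVM.

We call a table *balanced* if its TD errors cancel in this way, in expectation, over every stay in a feature. Summing over an episode shows that a greedy policy for a balanced table is optimal (Section 4). For a committed learner, the fixed-point equation of Q-learning is exactly the statement that the table is balanced in EVM's $\pi$-rewiring. Convergence to that fixed point can then be proved directly, one entry at a time (Section 5).

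## 2 Preliminaries

An environment $\mathcal E$ has finite sets $\mathcal X$, $\mathcal U$ and $\mathcal Z$ of states, actions and features. It also has a surjection $\varphi:\mathcal X\to\mathcal Z$, rewards $r:\mathcal Z\to\mathbb R$, an initial distribution $p_0$, and transition laws $T_u(\cdot\mid x)$ on $\mathcal X\cup\{\bot\}$. The symbol $\bot$ denotes both the terminal state and its feature, with $r(\bot)=0$. Every state of $\mathcal E$ can be reached by some sequence of actions. We write $\mathcal X_z=\varphi^{-1}(z)$ and $z_t=\varphi(x_t)$, and $H$ is the length of an episode.

A *stay* is a maximal run of consecutive steps of an episode taken from the same feature. It includes the step that leaves the feature. An *entrance distribution* of $z$ is obtained by conditioning on $\mathcal X_z$ either $p_0$ or some $T_u(\cdot\mid x)$ with $\varphi(x)\ne z$, provided this law gives $\mathcal X_z$ positive mass. By reachability, every feature has one.

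Fix a finite set $\Omega$ of *options*, which are distributions over actions. A *reactive policy* is a map $\kappa:\mathcal Z\to\Omega$. Its expected return from $x_0\sim\nu$ is
$$J_\nu(\kappa)=\mathbb E\sum_{t=1}^H r(z_t).$$

EVM use "optimal" in two senses. Their stated objective is $J_{p_0}$, while their examples and their argument for $q_\star$-realizability also require correct choices at features that the policy never reaches. We treat both. Among reactive policies, $\kappa$ is

- *start-optimal* if it maximizes $J_{p_0}$;
- *entrance-optimal* if it maximizes $J_\nu$ for every entrance distribution $\nu$.

The second property implies the first, since $p_0$ is a mixture of entrance distributions.

**Notation.** For a table $Q\in\mathbb R^{\mathcal Z\times\Omega}$, put $V_Q(z)=\max_\omega Q(z,\omega)$ and $V_Q(\bot)=0$. Its TD error is
$$\Delta_Q(z,\omega,z')=r(z')+V_Q(z')-Q(z,\omega).$$
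A policy $\kappa$ is *greedy at $z$* if $Q(z,\kappa(z))=V_Q(z)$, and *greedy* if this holds at every feature.

We use two textbook facts from probability. An $L^2$-bounded martingale converges almost surely. A finite Markov chain that can reach $\bot$ from every state does so in finite expected time.

## 3 Main results

> **Algorithm 1 (Committed Q-learning; EVM).** Set $Q_0=0$. Draw $x_0\sim p_0$ and $\omega_0\sim\pi(\cdot\mid z_0)$, where $\pi$ is the behavior policy. For $t=0,1,\dots$:
>
> 1. Draw $u_t\sim\omega_t$ and $x'_t\sim T_{u_t}(\cdot\mid x_t)$. Put $z'_t=\varphi(x'_t)$.
> 2. Obtain $Q_{t+1}$ by adding $\alpha_t\Delta_{Q_t}(z_t,\omega_t,z'_t)$ to the entry $Q_t(z_t,\omega_t)$.
> 3. If $x'_t=\bot$, draw $x_{t+1}\sim p_0$. Otherwise put $x_{t+1}=x'_t$.
> 4. If $z'_t=z_t$, keep $\omega_{t+1}=\omega_t$. Otherwise draw $\omega_{t+1}\sim\pi(\cdot\mid z_{t+1})$.

**Assumption 3.1.** In $\mathcal E$, every reactive policy terminates almost surely from every state.

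**Assumption 3.2.** $\pi(\omega\mid z)>0$ for all $z$ and $\omega$.

**Assumption 3.3.** The step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

The first two assumptions are EVM's. The third includes their choice $\alpha_t=\tau_1/(t+\tau_2)$. The properties named in the theorem are defined directly after it.

**Theorem 3.4 (main theorem of EVM).** *Under Assumptions 3.1–3.3, $Q_t$ converges almost surely to a deterministic table $Q_\star$. For any greedy policy $\hat\pi_\star$ of $Q_\star$, the following implications hold for $\mathcal E$:*
$$q_\star\text{-realizable}\overset{(a)}{\Longrightarrow}\text{generalized rewire-robust}\overset{(b)}{\Longrightarrow}\text{rewire-robust},$$
$$\text{quasi-Markov}\overset{(c)}{\Longrightarrow}\text{rewire-robust}\overset{(d)}{\Longrightarrow}\pi\text{-rewire-robust}\overset{(e)}{\Longrightarrow}\hat\pi_\star\text{ is optimal}.$$
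*If the greedy policy is unique, the converse of (e) holds. None of (a)–(d) can be reversed.*

*Proof.* See Section 5. ∎

We prove the entire statement for entrance-optimality. The same proof covers start-optimality, except for (a), which is false in that sense (Appendix A). In its place we show that $q_\star$-realizability implies $\pi$-rewire-robustness. Thus each of the five properties makes $\hat\pi_\star$ optimal under either reading.

**Rewire-robustness.** The following notions are due to EVM.

**Definition 3.5.** A *generalized rewiring* $\bar{\mathcal E}$ of $\mathcal E$ replaces $p_0,T$ by $\bar p_0,\bar T$ while preserving

- (i) the law of the initial feature;
- (ii) the law of the next feature, given any state and action;
- (iii) the transition probabilities between states with the same feature.

It is a *rewiring* if, in addition, (iv) each entrance distribution of each $z$ in $\bar{\mathcal E}$ lies in the linear span of those in $\mathcal E$. The environment $\mathcal E$ is *(generalized) rewire-robust* if a policy that is optimal in some (generalized) rewiring is always optimal in $\mathcal E$.

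**Definition 3.6.** Let $n(x)$ be the expected number of stays that begin at $x$ during one episode of Algorithm 1. Let $\sigma_z$ be the restriction of $n$ to $\mathcal X_z$, normalized to sum to one. The *$\pi$-rewiring* $\bar{\mathcal E}_\pi$ is the generalized rewiring in which each $z$ is always entered according to $\sigma_z$. The environment $\mathcal E$ is *$\pi$-rewire-robust* if all optimal policies of $\bar{\mathcal E}_\pi$ are optimal in $\mathcal E$.

EVM normalize the stationary probability that the next step begins a stay at $x$. Episodes are i.i.d. and have finite mean length (Section 5), so this probability is $n(x)/\mathbb EH$ by the renewal–reward formula. The two definitions therefore agree.

**Definition 3.7.** $\mathcal E$ is *quasi-Markov* if each feature has only one entrance distribution. It is *$q_\star$-realizable* if the optimal action values of its underlying MDP have the form $q_\star(x,u)=q(\varphi(x),u)$ for a real-valued $q$.

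**Conventions.** Three points are implicit in EVM.

1. Robustness concerns only rewirings in which the returns being compared are defined. That is, every reactive policy terminates from $\bar p_0$ or, for entrance-optimality, from every entrance distribution.
2. When $q_\star$-realizability is invoked, each feature $z$ has an option supported on the maximizers of $q(z,\cdot)$. This is automatic if $\Omega$ contains the deterministic actions.
3. The algorithm visits every feature with positive probability, since otherwise $\sigma_z$ is $0/0$.

Appendix A shows that (a) needs the first two. Appendix B removes the third for convergence and for start-optimality.

## 4 Balanced tables

Let $G_Q(x,\omega)$ be the expected sum of the TD errors of $Q$ over one stay that begins at $x$ and uses $\omega$ throughout. It is finite, by Assumption 3.1 applied to the constant policy $\omega$. By (ii) and (iii), *$G_Q$ is the same in $\mathcal E$ and in all its generalized rewirings*.

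**Definition 4.1.** A table $Q$ is *balanced* in $\bar{\mathcal E}$ if $\sum_x\nu(x)G_Q(x,\omega)=0$ for every option $\omega$ and every entrance distribution $\nu$ of $\bar{\mathcal E}$.

**Lemma 4.2 (Greedy criterion).** *Let $Q$ be balanced in a generalized rewiring $\bar{\mathcal E}$. Let $\nu$ be its initial distribution or one of its entrance distributions, and suppose that all reactive policies terminate from $\nu$. Then $\kappa$ maximizes $J_\nu$ in $\bar{\mathcal E}$ if and only if it is greedy at every feature it can reach from $\nu$.*

*Proof.* Run $\kappa$ from $\nu$. Since $V_Q(z_H)=0$, telescoping gives
$$\sum_{t=1}^H r(z_t)=V_Q(z_0)+\sum_{t<H}\Delta_Q(z_t,\kappa(z_t),z_{t+1})-\sum_{t<H}\bigl[V_Q(z_t)-Q(z_t,\kappa(z_t))\bigr].$$
Split the sum of TD errors into stays. Condition on a stay beginning at time $t$, on its feature, and on all earlier states and actions. Then $x_t$ follows an entrance distribution, so this stay contributes zero in expectation. We may sum over $t$ because $\Delta_Q$ is bounded and $\mathbb EH<\infty$.

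Thus $J_\nu(\kappa)$ equals $\mathbb EV_Q(z_0)$, which does not depend on $\kappa$, minus the expectation of the last sum. That expectation is nonnegative. It is zero exactly when $\kappa$ is greedy at every feature it can reach, and such policies exist. ∎

By (i) and (ii), every feature has an entrance distribution in $\bar{\mathcal E}$. Hence *the entrance-optimal policies of $\bar{\mathcal E}$ are exactly the greedy policies of any balanced table*.

## 5 Proof of Theorem 3.4

We construct $Q_\star$, prove convergence, and check that $Q_\star$ is balanced in $\bar{\mathcal E}_\pi$. The implications then follow from Lemma 4.2.

First observe that the algorithm can imitate any reactive policy $\kappa$. From the state–option pair $(x,\kappa(\varphi(x)))$, it follows any finite path of $\kappa$ with positive probability. Indeed, it keeps its option within a feature, and it may draw the option of $\kappa$ on entering a new one. Taking $\kappa$ constant shows that the episode can end from every pair $(x,\omega)$. It therefore ends in finite expected time.

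Let $\mathcal X^\kappa$ be the set of states $x$ for which the algorithm visits $(x,\kappa(\varphi(x)))$ with positive probability. The same observation gives:

> **(I)** $\mathcal X^\kappa$ contains every $x$ with $n(x)>0$. Any transition that $\kappa$ can make in $\mathcal E$ from $\mathcal X^\kappa$ is made by the algorithm, under the same option, with positive probability, and it ends in $\mathcal X^\kappa\cup\{\bot\}$.

For a function $f(z,\omega,z')$, write $f_t=f(z_t,\omega_t,z'_t)$. Let
$$\langle f\rangle=\mathbb E\sum_{t<H}f_t$$
be its expected sum over one episode of the algorithm. Let $1_{z,\omega}$ indicate that the current feature and option are $z$ and $\omega$, so that $\langle1_{z,\omega}\rangle>0$. For a function $g$ of the next feature $z'$, define
$$Pg(z,\omega)=\frac{\langle 1_{z,\omega}\,g\rangle}{\langle1_{z,\omega}\rangle}.$$
This is the mean of $g$ under a probability distribution $P(\cdot\mid z,\omega)$ on $\mathcal Z\cup\{\bot\}$.

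**Lemma 5.1 (Weights).** *There are $\beta\in(0,1)$ and $w:\mathcal Z\to(0,1)$, extended by $w(\bot)=0$, such that $Pw(z,\omega)<\beta w(z)$ for all $z,\omega$.*

*Proof.* We claim that every nonempty $S\subseteq\mathcal Z$ contains a feature $z$ with $P(S\mid z,\omega)<1$ for all $\omega$. Otherwise some policy $\kappa$ has $P(S\mid z,\kappa(z))=1$ for all $z\in S$. Start it in $\mathcal E$ at a state $x$ with $\varphi(x)\in S$ and $n(x)>0$. By (I), its features remain in $S$ forever, contradicting Assumption 3.1.

Starting from $S=\mathcal Z$, remove such features one at a time and call them $z^1,z^2,\dots$. Put $z^0=\bot$. Choose $\varepsilon>0$ smaller than every positive entry of $P$, and set $w(z^j)=1-\varepsilon^j$. From $z^j$, each option leads with $P$-probability greater than $\varepsilon$ to some $z^i$ with $i<j$. Hence
$$Pw(z^j,\omega)<1-\varepsilon\cdot\varepsilon^{j-1}=w(z^j).$$
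There are finitely many pairs $(z,\omega)$, so a suitable $\beta$ exists. ∎

Put $\|Q\|=\max_{z,\omega}|Q(z,\omega)|/w(z)$. For any two tables,
$$|V_Q-V_{Q'}|\le\|Q-Q'\|\,w. \tag{1}$$
So $Q\mapsto P(r+V_Q)$ is a contraction. We define $Q_\star$ as its fixed point:
$$Q_\star=P(r+V_{Q_\star}). \tag{2}$$

The next lemma concerns averages of a *fixed* function. It contains all the probability needed for convergence.

**Lemma 5.2 (Averaging).** *Fix $z$, $\omega$ and $g$, and let $a_t=\alpha_t1_{z,\omega}(z_t,\omega_t)$. Almost surely, for every starting time and starting value, the recursion*
$$y_{t+1}=(1-a_t)y_t+a_t\,g(z'_t) \tag{3}$$
*converges to $Pg(z,\omega)$.*

*Proof.* We first show that $\sum_t\alpha_tf_t$ converges almost surely whenever $\langle f\rangle=0$. Let $h(x,\omega')$ be the expected sum of $f$ from the pair $(x,\omega')$ to the end of the episode, and write $h_t=h(x_t,\omega_t)$. At a restart, $h$ has mean $\langle f\rangle=0$. Therefore $f_t+h_{t+1}-h_t$ is a bounded martingale difference, including across restarts. Now write
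$$\sum_t\alpha_tf_t=\sum_t\alpha_t(f_t+h_{t+1}-h_t)+\sum_t\alpha_t(h_t-h_{t+1}).$$
The first series on the right is an $L^2$-bounded martingale. The second converges by Dirichlet's test.

Apply this to $f=1_{z,\omega}-c$, where $c=\langle1_{z,\omega}\rangle/\langle1\rangle>0$. Since $\sum_t\alpha_t=\infty$, we get $\sum_ta_t=\infty$.

Next, subtract a constant from $g$ and $y$ so that $Pg(z,\omega)=0$, and take $f=1_{z,\omega}\,g$. The tails $R_t=\sum_{s\ge t}a_sg(z'_s)$ then exist and tend to zero. The sequence $d_t=y_t+R_t$ satisfies
$$d_{t+1}=(1-a_t)d_t+a_tR_t.$$
Fix $\eta>0$. For large $t$ we have $a_t\le1$ and $|R_t|\le\eta$, so $(|d_{t+1}|-\eta)^+\le(1-a_t)(|d_t|-\eta)^+$. As $\sum_ta_t=\infty$, this gives $\limsup|d_t|\le\eta$. Hence $d_t\to0$ and $y_t\to0$. ∎

**Lemma 5.3 (Convergence).** *$Q_t\to Q_\star$ almost surely.*

*Proof.* Work on the event where Lemma 5.2 holds for all $z,\omega$ and for both $g=r+V_{Q_\star}$ and $g=w$. Put $e_t=\|Q_t-Q_\star\|$. Fix $k$ with $\alpha_k\le1$, and let $M_t=\max_{k\le s\le t}e_s$.

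For a given entry $(z,\omega)$, run (3) twice from time $k$. Let $y_t$ have target $r+V_{Q_\star}$ and start at $Q_k(z,\omega)$. Let $b_t$ have target $w$ and start at $0$. The entry $Q_t(z,\omega)$ itself obeys (3) with the moving target $r+V_{Q_t}$. By (1), this differs from the target of $y_t$ by at most $M_tw$. Since $M_t$ is nondecreasing, induction gives
$$|Q_t(z,\omega)-y_t|\le M_tb_t\qquad(t\ge k).$$
Now $y_t\to Q_\star(z,\omega)$ by (2), and $b_t\to Pw(z,\omega)<\beta w(z)$. Dividing by $w(z)$ and maximizing over entries, we obtain, for large $t$,
$$e_t\le\beta M_t+o(1). \tag{4}$$
If $M_t\to\infty$, then $e_t=M_t$ infinitely often, contradicting (4). So $(e_t)$ is bounded, and (4) gives $\limsup e_t\le\beta\sup_{s\ge k}e_s$. Letting $k\to\infty$ yields $\limsup e_t\le\beta\limsup e_t$. Hence $e_t\to0$. ∎

We now interpret the limit. This is the step that commitment makes possible.

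**Lemma 5.4 (Balance).** *$Q_\star$ is balanced in $\bar{\mathcal E}_\pi$.*

*Proof.* Equation (2) says that $\langle1_{z,\omega}\Delta_{Q_\star}\rangle=0$. Each stay in $z$ uses a single option, drawn from $\pi(\cdot\mid z)$ independently of the entrance state. Grouping the steps of an episode into stays therefore gives
$$0=\langle1_{z,\omega}\Delta_{Q_\star}\rangle=\pi(\omega\mid z)\sum_{x\in\mathcal X_z}n(x)\,G_{Q_\star}(x,\omega).$$
Since $\pi(\omega\mid z)>0$ and $\sigma_z$ is proportional to $n$ on $\mathcal X_z$, this is the balance condition. ∎

**Lemma 5.5.** *$\bar{\mathcal E}_\pi$ is a rewiring in which every reactive policy $\kappa$ terminates from every $\sigma_z$, and hence from $\bar p_0$. Any feature that $\kappa$ can reach from $p_0$ in $\mathcal E$, it can also reach from $\bar p_0$ in $\bar{\mathcal E}_\pi$.*

*Proof.* By construction, $\sigma_z$ is a mixture of entrance distributions of $\mathcal E$, which gives (iv).

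Every transition $x\to x'$ of $\kappa$ in $\mathcal E$ with $x\in\mathcal X^\kappa$ is still possible in $\bar{\mathcal E}_\pi$. This needs checking only if $x'$ begins a new stay, and then $n(x')>0$ by (I). So all paths of $\kappa$ in $\mathcal E$ that start in $\mathcal X^\kappa$ survive the rewiring. If $p_0(x)>0$, then $n(x)>0$, so $x\in\mathcal X^\kappa$ and $\bar p_0(x)>0$. This proves the last claim.

In $\bar{\mathcal E}_\pi$, a run of $\kappa$ from $\sigma_z$ remains in $\mathcal X^\kappa$ until it terminates: each stay begins where $n>0$, and (I) covers the steps within a stay. From every state of $\mathcal X^\kappa$, a path to $\bot$ exists by Assumption 3.1 and survives the rewiring. So the run terminates almost surely. ∎

**Implication (e) and its converse.** By Lemmas 4.2, 5.4 and 5.5, $\hat\pi_\star$ is optimal in $\bar{\mathcal E}_\pi$ in both senses. This proves (e).

Suppose now that $\hat\pi_\star$ is the only greedy policy and is optimal in $\mathcal E$. By Lemma 4.2, an entrance-optimal policy of $\bar{\mathcal E}_\pi$ equals $\hat\pi_\star$. A start-optimal policy of $\bar{\mathcal E}_\pi$ agrees with $\hat\pi_\star$ at every feature it can reach there. By Lemma 5.5, it then agrees with $\hat\pi_\star$ at every feature it can reach in $\mathcal E$, so the two have the same return in $\mathcal E$. The converse follows in both senses.

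**Implications (b), (c) and (d).** Implication (b) holds by definition, and (d) holds by Lemma 5.5. For (c), let $\mathcal E$ be quasi-Markov. Condition (iv) forces a rewiring to keep the unique entrance distribution of each feature, and (i)–(iii) fix all other probabilities. So the only rewiring is $\mathcal E$ itself.

**Implication (a).** Put $Q(z,\omega)=\sum_u\omega(u)q(z,u)$. By Convention 2, $V_Q(z)=\max_uq(z,u)$. The Bellman optimality equation for $q_\star$ then says that $\Delta_Q$ has mean zero at every state, under every option. Hence $G_Q=0$, and $Q$ is balanced in every generalized rewiring, including $\mathcal E$. By Lemma 4.2, all of them have the same entrance-optimal policies, which proves (a).

For start-optimality, an optimal policy of $\bar{\mathcal E}_\pi$ is greedy for this $Q$ at every feature it can reach there. By Lemma 5.5 the same holds in $\mathcal E$, so it is optimal in $\mathcal E$ by Lemma 4.2. Thus $\mathcal E$ is $\pi$-rewire-robust, as claimed after the theorem.

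**Strictness.** Take states $\mathtt s,\mathtt e,\mathtt c,\mathtt d$ and two actions, which are also the options. Episodes start at $\mathtt s$, where action 1 leads to $\mathtt c$ and action 2 leads to $\mathtt e$. Elsewhere the action has no effect, and $\mathtt c\to\mathtt d\to\bot$. Only $\mathtt c$ and $\mathtt d$ share a feature. Its reward is $1$, so entering it at $\mathtt c$ earns $2$ in total, and entering it at $\mathtt d$ earns $1$. The reward at $\mathtt e$ is $\rho$. Each example below works for both senses of optimality.

- *Let $\mathtt e\to\mathtt d$ and $\rho=-2$.* In every generalized rewiring, action 1 earns at least $1$ and action 2 at most $0$. So $\mathcal E$ is generalized rewire-robust, and hence rewire-robust. But $q_\star(\mathtt c,\cdot)=1\ne0=q_\star(\mathtt d,\cdot)$, and the shared feature has two entrance distributions. Thus (a) and (c) are strict.
- *Let $\mathtt e\to\bot$ and $\rho=3/2$.* Then $\mathcal E$ is quasi-Markov, hence rewire-robust, and only action 1 is optimal at $\mathtt s$. The generalized rewiring that diverts action 1 to $\mathtt d$ with probability $3/4$ lowers its return to $5/4$, so action 2 becomes optimal. Thus (b) is strict.
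- *Let $\mathtt e\to\mathtt d$ and $\rho=-1/2$.* The two actions earn $2$ and $1/2$. In $\bar{\mathcal E}_\pi$ both routes use the same entrance distribution, so action 1 still wins, by $1/2$. Swapping the two entrances is a rewiring in which the actions earn $1$ and $3/2$. Thus (d) is strict.

This completes the proof of Theorem 3.4. ∎

## 6 Related work

The algorithm, the theorem, the notions of rewiring, and the insight that a feature should be valued at its entrance all belong to EVM. Theirs is the only earlier proof of the theorem that we know. Lemmas 4.2 and 5.4 replace their aggregate MDP, spectral radius bound, Entrance Value Lemma and computation with the stationary distribution. The telescoping in Lemma 4.2 is familiar from reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). Treating a stay as one unit follows the semi-Markov view of options (Sutton et al., 1999).

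Limits of the form (2) under partial observability go back to Singh et al. (1994). Direct max-norm analyses of Q-learning begin with Tsitsiklis (1994) and Jaakkola et al. (1994). The idea of comparing the iterates with a process whose target is frozen at the fixed point appears in Szepesvári and Littman (1999). The closest precedent for Lemma 5.3 is Kara and Yüksel (2023), who use such a comparison in non-Markovian environments, with discounting and visit-count step sizes. Without discounting, a sampled target need not contract, which is why we also average the weight $w$. The weights in Lemma 5.1 adapt a construction of Tseng (1990). The martingale decomposition in Lemma 5.2 is the Poisson equation method (Benveniste et al., 1990), whose solution is explicit in the episodic setting.

Recent general results also avoid the ODE method. Liu, Xie and Zhang (2026) obtain almost-sure rates under Markovian noise by combining a Moreau envelope with a Poisson correction. Chandak (2026) gives elementary finite-time bounds under martingale noise. These works provide rates, which our argument does not. For convergence alone, it is enough to apply the Poisson equation to finitely many fixed functions, so no smoothing or moment bound on the iterates is needed.

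## 7 Conclusion

The guarantee for Committed Q-learning rests on two elementary facts. Each table entry tracks a scalar running average, and commitment makes the limiting TD errors cancel over stays. The same greedy criterion explains both rewire-robustness and $q_\star$-realizability. As in EVM's theorem, the behavior policy here is fixed. If it adapts to $Q_t$, the distributions $\sigma_z$ change during learning, and the present proof does not cover that case.

# Appendix

## A On $q_\star$-realizability

The following examples show that none of the qualifications on (a) can be dropped. To *pay* $\rho$ means to pass through a new one-state feature with reward $\rho$ and then terminate. All other rewards are zero. Unless stated otherwise, there are two actions, which are also the options.

In the first two examples, the initial state $\mathtt s$ leads to $\mathtt c$ under action 1 and to $\mathtt d$ under action 2. Every action takes $\mathtt c\to\mathtt c'$ and $\mathtt d\to\mathtt d'$. Only $\mathtt c$ and $\mathtt d$ share a feature, and swapping its two entrances is a rewiring.

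**Start-optimality.** At both $\mathtt c'$ and $\mathtt d'$, let action 1 pay $1$ and action 2 pay $0$. Then $q_\star(\mathtt c,\cdot)=q_\star(\mathtt d,\cdot)=1$, so $\mathcal E$ is realizable. Consider the policy that takes action 2 at $\mathtt c'$ and action 1 elsewhere. After the swap it earns $1$ and is start-optimal. In $\mathcal E$ it earns $0$. So (a) fails for start-optimality.

**Missing options.** Instead, let actions 1 and 2 both pay $1$ at $\mathtt c'$ and $0$ at $\mathtt d'$. Add a third action that pays $2$ at both states and copies action 1 elsewhere, but leave it out of $\Omega$. Then $q_\star(\mathtt c,\cdot)=q_\star(\mathtt d,\cdot)=2$, so $\mathcal E$ is realizable. Yet the swap changes the best option at $\mathtt s$ from 1 to 2. So (a) fails in both senses without Convention 2.

**Nonterminating rewirings.** At $\mathtt s$, let action 2 pay $-1$. Let action 1 lead along $\mathtt a\to\mathtt b\to\mathtt a'$ and then pay $-2$. Only $\mathtt a$ and $\mathtt a'$ share a feature. Both have action values $-2$, so $\mathcal E$ is realizable, and only action 2 is optimal at $\mathtt s$. Redirecting $\mathtt b$ to $\mathtt a$ is a rewiring that creates an endless loop with total reward $0$. If this counted as a return, action 1 would become optimal. So (a) needs Convention 1.

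## B Unvisited features

A feature may be reachable only by switching options within a stay. In that case neither the algorithm nor any reactive policy reaches it from $p_0$. Let $\mathcal Z_+$ be the set of features that the algorithm visits with positive probability.

The rows of $Q_t$ outside $\mathcal Z_+$ remain zero. For $z\in\mathcal Z_+$, the law $P(\cdot\mid z,\omega)$ is supported on $\mathcal Z_+\cup\{\bot\}$. Lemmas 5.1–5.3 therefore apply with $\mathcal Z_+$ in place of $\mathcal Z$, and convergence holds without Convention 3.

To define $\bar{\mathcal E}_\pi$, let $\sigma_z$ be any entrance distribution of $\mathcal E$ when $z\notin\mathcal Z_+$. This is still a rewiring. By (I) and (ii), a step of $\kappa$ from $\mathcal X^\kappa$ never enters such a feature. So Lemma 5.5 holds for runs from $\bar p_0$, and these runs use only the entrances $\sigma_z$ with $z\in\mathcal Z_+$. Lemma 5.4 gives balance at those entrances, which is all that the proof of Lemma 4.2 needs for $\nu=\bar p_0$. Every conclusion about start-optimality thus remains valid. Entrance-optimality of $\hat\pi_\star$ cannot be guaranteed here, because the algorithm receives no data about the remaining features.
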